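\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Diffusion Distances in Gaussian Mixtures are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion Maps describe a dataset by the distances between the transition probabilities of a random walk, with one geometry for each diffusion time. For the measure-based Gaussian correlation kernel of a Gaussian mixture, Salhov, Bermanis, Wolf and Averbuch found a closed form and an explicit representation for the geometry of the first time step. They asked for an extension to later times.

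We prove that no efficient extension exists unless standard complexity classes collapse. Estimating the diffusion distance at a given time is PSPACE-complete. This holds with equal weights, one common diagonal covariance, query points in the bulk of the data, and the promise that the two transition probabilities are either nearly equal or nearly disjoint. One mixture serves all the inputs of a given length, so unlimited preprocessing does not help: representations of polynomial size would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The spectral gap of the walk and the Poincar\'e constant of such a mixture are PSPACE-hard to approximate, even within exponential factors.

The proofs rest on a min--max formula for the relaxation time and use covariances of exponentially large condition number. With unequal covariances and polynomially bounded parameters, the diffusion distance is NP-hard already at the second step.
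\end{abstract}

\begin{keyword}
Diffusion Maps \sep diffusion distance \sep Gaussian mixture \sep Poincar\'e constant \sep computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Kernel methods study a high dimensional dataset through the affinities between its points. In Laplacian eigenmaps~\cite{BN} and Diffusion Maps (DM)~\cite{CL}, the affinities define a random walk, and the leading eigenvectors of the walk serve as coordinates. The diffusion distance at time $t$ compares the distributions of two walkers after $t$ steps. A single step sees only a neighborhood of each point. The clusters and slow variables for which DM is used~\cite{NLCK} appear at later times.

The measure-based Gaussian correlation (MGC) kernel~\cite{BWA} builds the walk from a probability measure that models the data. The analyzed points are then separate from the points that define the measure. This has been used to discretize~\cite{grid} and to compress~\cite{compressed} the diffusion. These methods still decompose a matrix, whose order grows with the number of regions that are needed to cover the data.

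Explicit feature maps, such as random Fourier features~\cite{RR}, avoid the matrix. Salhov, Bermanis, Wolf and Averbuch~\cite{SBWA} brought this approach to diffusion geometry. For a Gaussian mixture model (GMM), they computed the MGC diffusion distance at $t=1$ in closed form. When the components share a covariance, they also gave an explicit map that preserves this distance, which they called a diffusion representation. They proposed the case $t>1$ as future work.

There are reasons to expect this case to be tractable. A mixture of $n$ Gaussians is easy to sample and to evaluate. Its diffusion has at most $n$ modes that are slower than those of its components~\cite{KLV}. Its Poincar\'e constant, which is the relaxation time of the limiting diffusion, has explicit upper bounds~\cite{CM,Sch,CCN}. The heights of the barriers between equally weighted components with a common covariance can be read from a minimum spanning tree. Estimating convergence times is known to be PSPACE-complete for Markov chains that are given by arbitrary circuits~\cite{BBM}, but there the computation is written into the transition rule. We know of no such result for Gaussian mixtures.

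In this paper, we show that the diffusion in a GMM can perform every polynomial space computation. We obtain the following results.
\begin{enumerate}
\item In the common covariance model of~\cite{SBWA}, estimating the diffusion distance at time $t$ is PSPACE-complete. Diffusion representations of polynomial size do not exist unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item In the same model, it is PSPACE-hard to approximate the spectral gap of the walk, or the Poincar\'e constant of the mixture, within an exponential factor. The same holds for the limiting operator of normalized spectral clustering (Theorem~\ref{thm:gap}).
\item For general mixtures, the diffusion distance is NP-hard at $t=2$ (Theorem~\ref{thm:two}).
\end{enumerate}

The first two results come from the anisotropy of the covariance. Within a given time, a walker can change a coordinate of large variance only where the density is high. While it crosses a region of low density, such coordinates act as a memory. With a hierarchy of variances, the walker may have to cross the same few Gaussians exponentially many times, with a different content in its memory each time.

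Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:formula} gives a formula for the relaxation time. Sections~\ref{sec:qbf} and~\ref{sec:main} contain the main results, and Section~\ref{sec:examples} works out two examples.

\section{Problem formulation and mathematical preliminaries}
\label{sec:problem}

Let $g_m(\cdot;\theta,\Sigma)$ be the Gaussian density on $\R^m$ with mean $\theta$ and covariance $\Sigma$. The data is modeled by
\[
q=\sum_{j=1}^n a_j\,g_m(\cdot;\theta_j,\Sigma_j),\qquad a_j>0,\quad \sum_j a_j=1 .
\]
An input consists of the rational parameters of $q$, a bandwidth $\ve>0$, a time $t$ and two points $x,x'$, all written in binary. Let $d^{(t)}(x,x')$ be the diffusion distance, which is defined below. A diffusion representation in the sense of~\cite{SBWA} is a map $f_q$ such that $\|f_q(x)-f_q(x')\|$ is within a prescribed $\zeta$ of this distance. We rule out a weaker goal. A number $\hat d$ is a \emph{coarse estimate} if
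\begin{equation}\label{eq:coarse}
|\hat d-d^{(t)}(x,x')|\le \tfrac14\bigl(1+d^{(t)}(x,x')\bigr).
\end{equation}
This allows both an additive and a relative error. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $e_i$ is the $i$th unit vector.

\subsection{Diffusion geometries of the MGC kernel}

Put $s=\ve/2$. The MGC kernel, its stationary density and its transition density are
\begin{gather*}
k(x,y)=\int g_m(r;x,sI)\,g_m(r;y,sI)\,q(r)\,dr,\\
\nu(x)=\int k(x,y)\,dy,\qquad p(x,y)=k(x,y)/\nu(x).
\end{gather*}
If $p^{(t)}$ is the $t$-step transition density, then
\[
d^{(t)}(x,x')=\|p^{(t)}(x,\cdot)-p^{(t)}(x',\cdot)\|_{L^2(\R^m)}.
\]
Let $S_j=\Sigma_j+sI$ and $g_j=g_m(\cdot;\theta_j,S_j)$. Theorem~3.1 of~\cite{SBWA} can be written as
\begin{equation}\label{eq:step}
\begin{gathered}
\nu=\sum_j a_jg_j,\qquad p(x,\cdot)=\sum_j w_j(x)\,p_j(x,\cdot),\qquad w_j=a_jg_j/\nu,\\
p_j(x,\cdot)=g_m\bigl(\cdot\,;\,x-sS_j^{-1}(x-\theta_j),\;2sI-s^2S_j^{-1}\bigr).
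\end{gathered}
\end{equation}
Thus, the walker draws a \emph{label} $j$ with probability $w_j(x)$ and then makes a Gaussian step. These formulas remain valid for singular $\Sigma_j$. Since $0\prec sS_j^{-1}\preceq I$, the walk $(X_k)$ satisfies
\begin{equation}\label{eq:crude}
p\le(2\pi s)^{-m/2},\qquad
\Ex\|X_k\|\le\|X_0\|+k\bigl(\max_j\|\theta_j\|+\sqrt{2sm}\bigr).
\end{equation}
Multiplying all lengths by $\lambda$, and $s$ by $\lambda^2$, dilates the walk and multiplies $d^{(t)}$ by $\lambda^{-m/2}$.

The transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\nu)$. Its Dirichlet form is $\cE(f)=\langle f,(I-P)f\rangle_\nu$. The relaxation time, which is the inverse of the spectral gap, and the Poincar\'e constant are
\[
\trel=\sup_f\frac{\Var_\nu f}{\cE(f)},\qquad
C_P(\nu)=\sup_f\frac{\Var_\nu f}{\int\|\nabla f\|^2\,d\nu}.
\]

\subsection{Standardized coordinates}
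\label{sec:standard}

Assume that all the $S_j$ equal one diagonal matrix $S$. In the coordinates $y=S^{-1/2}x$, the components of $\nu$ have covariance $I$ and centers $\mu_j=S^{-1/2}\theta_j$. A step with label $j$ is
\begin{equation}\label{eq:standard}
y_i\mapsto y_i-\rho_i(y_i-\mu_{j,i})+\sqrt{2\rho_i-\rho_i^2}\,Z_i,\qquad \rho_i=s/S_{ii},
\end{equation}
with independent standard Gaussians $Z_i$. We call $(\mu_j,a_j,\rho_i)$ a \emph{standard model}, and we keep the symbols $\nu$, $g_j$ and $p$ in these coordinates.

Conversely, take a rational standard model whose rates $\rho_i$ lie in $\{4^{-1},4^{-2},\dots\}$. Let $s$ be a power of $1/16$ and put $S_{ii}=s/\rho_i$. This gives a rational GMM with $\Sigma=S-sI\succ0$. For a small $s$ of polynomial bit length, its means lie in the unit ball and $\Sigma\preceq I$.

The operator $P_j$ of the step~\eqref{eq:standard} is diagonal in the Hermite basis of $L^2(g_j)$, with eigenvalues $\prod_i(1-\rho_i)^{k_i}$. Also, $\cE(f)=\sum_ja_j\langle f,(I-P_j)f\rangle_{g_j}$. Let $\Pi_{j,i}$ average the $i$th coordinate with respect to $g_j$. Since
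$\max_{i:k_i\ge1}\rho_i\le1-\prod_i(1-\rho_i)^{k_i}\le\sum_ik_i\rho_i$, we have
\begin{equation}\label{eq:lower}
\cE(f)\ge\rho_i\,a_j\int(f-\Pi_{j,i}f)^2g_j,\qquad
\cE(f)\ge\min_i\rho_i\sum_ja_j\Var_{g_j}f,
\end{equation}
and
\begin{equation}\label{eq:upper}
\cE(f)\le\cD(f)\triangleq\sum_i\rho_i\int|\partial_if|^2\,d\nu .
\end{equation}
In the original coordinates, $\cD(f)=s\int\|\nabla f\|^2d\nu$. Hence, $\sup_f\Var_\nu f/\cD(f)=C_P(\nu)/s$, where $C_P$ always refers to the original coordinates.

\section{An explicit form for the relaxation time}
\label{sec:formula}

For a standard model, put $c_j=\log(1/a_j)$, $\tau_i=\log(1/\rho_i)$ and $\tau_*=\max_i\tau_i$. Define the potential
\[
U=\min_jU_j,\qquad U_j(y)=\tfrac12\|y-\mu_j\|^2+c_j .
\]
A \emph{route} is a polygonal path whose segments are parallel to the axes. A segment in direction $i$ costs $\tau_i$ plus the maximum of $U$ on it. The cost of a route is the largest cost of its segments, and the empty route costs $0$. Let $E(y,y')$ be the infimum of the costs of the routes from $y$ to $y'$.

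An oblique segment is a limit of staircases. In upper bounds for $E$ we may therefore use such a segment, if we charge the largest $\tau_i$ among the coordinates that change along it. Define
\begin{equation}\label{eq:gamma}
\Gamma=\max\Bigl\{\tau_*,\ \max_{j,k}\bigl[E(\mu_j,\mu_k)-\max(c_j,c_k)\bigr]\Bigr\}.
\end{equation}
Let $R\ge m+n$ be an upper bound for all the $\|\mu_j\|$, $c_j$ and $\tau_i$, and put $\Delta=m\log R$. Changing one coordinate at a time shows that $E(\mu_j,\mu_k)\le3R^2$.

\begin{theorem}\label{thm:formula}
Every standard model satisfies
\[
e^{\Gamma-C\Delta}\le C_P(\nu)/s\le\trel\le e^{\Gamma+C\Delta}.
\]
\end{theorem}

The lower bound comes from the following test function, which is used again in Section~\ref{sec:main}.

\begin{lemma}\label{lem:test}
Let $E\le4R^2$ and $\Omega=\{y:E(y_0,y)<E\}$, where $y_0\in\R^m$. There is a Lipschitz function $f:\R^m\to[0,1]$ such that $\cD(f)\le e^{-E+C\Delta}$, and $f=\mathbf 1_\Omega$ on $\{U<E-\tau_*-1\}$.
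\end{lemma}

Both statements are proved in~\ref{apx:formula}. For equal rates, $\Gamma-\tau_*$ is the classical critical height, and the proof follows the path and cut arguments of Holley, Kusuoka and Stroock~\cite{HS,HKS}. Here the cost also depends on the direction of motion, and the error term is explicit in the dimension.

It is convenient to separate the shape of a model from its scale. A \emph{landscape} consists of $n\ge2$ centers $\lambda_j$, offsets $o_j\ge0$ with $\min_jo_j=0$, and delays $\delta_i\ge0$. Its potential is
\[
V=\min_jV_j,\qquad V_j(y)=\|y-\lambda_j\|^2+o_j .
\]
Define $E^0$, $\Gamma^0$ and $\delta_*$ as above, with $(V,\lambda_j,o_j,\delta_i)$ in place of $(U,\mu_j,c_j,\tau_i)$. Let $L$ be a positive integer and $\Lambda=L^2/2$. A \emph{realization at scale $L$} is a standard model with
\[
\mu_j=L\lambda_j,\qquad c_j=\Lambda o_j+O(\log n),\qquad \tau_i=\Lambda\delta_i+O(1).
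\]
The error terms allow us to normalize the weights and to round the rates to powers of $1/4$. In a realization,
\begin{equation}\label{eq:scale}
E(Ly,Ly')=\Lambda E^0(y,y')+O(\log n),\qquad \Gamma=\Lambda\Gamma^0+O(\log n).
\end{equation}

\section{Gaussian mixtures that evaluate quantified formulas}
\label{sec:qbf}

Boolean variables take the values $\pm1$. Consider a formula
\begin{equation}\label{eq:qbf}
\Phi(\xi)=Q_1b_1\cdots Q_rb_r\ \varphi(\xi,b),\qquad Q_k\in\{\exists,\forall\},\quad \xi\in\{\pm1\}^N,
\end{equation}
where $r\ge1$ and $\varphi$ is a nonempty conjunction of clauses. We use the theorem of Stockmeyer and Meyer~\cite{SM} in the form that its standard proof gives~\cite[Chapter~4]{AB}. For each language in PSPACE, one can construct in time polynomial in $N$ a formula~\eqref{eq:qbf} that is true exactly on the words of length $N$ in the language. In particular, evaluating formulas without free variables is PSPACE-hard.

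We first turn $\Phi$ into a reachability problem. Quantifier gadgets of this general kind are familiar from motion planning~\cite{HD}. Ours must obey an additional restriction: wherever a variable can be changed, all the later variables can be changed as well.

Consider a multigraph in which each edge carries a literal and each vertex $v$ has a level $\ell(v)\in\{1,\dots,r+1\}$. Fix $\xi$. A walker at $v$ holds an assignment $b$. It may flip any $b_k$ with $k\ge\ell(v)$, and it may cross any edge whose literal is true. All the moves are reversible.

\begin{lemma}\label{lem:graph}
One can construct in polynomial time such a multigraph $G$, independent of $\xi$, with two terminals $\alpha\ne\beta$ of level $1$, such that the walker can go from $\alpha$ to $\beta$ if and only if $\Phi(\xi)$ is true.
\end{lemma}

\begin{proof}
We construct $G_k$ for $k=r+1,\dots,1$. All its levels are at least $k$, and its terminals have level $k$. Thus, $b_1,\dots,b_{k-1}$ never change in $G_k$, while the other variables are free at the terminals. We show that the terminals are connected exactly when $Q_kb_k\cdots Q_rb_r\,\varphi$ holds.

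The graph $G_{r+1}$ is a path with one link for each clause. A link consists of parallel edges, one for each literal of the clause. The terminals are the ends of the path. Assume now that $G_{k+1}$ has been constructed, with terminals $u$ and $v$.

If $Q_k=\exists$, lower the levels of $u$ and $v$ to $k$, and keep them as the terminals. A walk from $u$ to $v$ contains a passage from $u$ to $v$ that meets no terminal in between. This passage is a walk in $G_{k+1}$ with a constant $b_k$. Conversely, any value of $b_k$ can be chosen at $u$.

If $Q_k=\forall$, lower only the level of $v$ to $k$. Add new terminals $u_+$ and $u_-$ of level $k$, and join $u_\pm$ to $u$ by an edge with the literal $b_k=\pm1$. A walk from $u_+$ to $u_-$ contains a passage inside $G_{k+1}$ that starts at $u$ with $b_k=1$ and ends at $u$ with $b_k=-1$. During this passage, $b_k$ can flip only at $v$. Hence, $u$ and $v$ are connected in $G_{k+1}$ for both values of $b_k$. Conversely, if they are, the walker goes to $v$, flips $b_k$ and returns.

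Take $G=G_1$.
\end{proof}

Next, we turn $G$ into a landscape. Its points are $y=(b,z)$, where $b\in\R^r$ and $z$ has one coordinate for each vertex. Put $K=r+2$, fix an integer $M\ge4K^2$, and let
\[
H=2M^2-1,\qquad H_k=K(K+k)+r\quad(1\le k\le r).
\]
The coordinate $b_k$ has delay $H-H_k$, and the coordinates of $z$ have delay $0$. Thus, a route costs at most $H$ when $V\le H$ along it and $b_k$ moves only where $V\le H_k$.

Put $z_v=2Me_v$ for a vertex $v$, and $z_e=M(e_u+e_v)$ for an edge $e$ with ends $u,v$. The landscape has one component for each vertex and one for each edge:
\[
\begin{array}{lll}
\text{component}&\text{center}&\text{offset}\\ \hline
\text{terminal }v&(0,z_v)&0\\
\text{other vertex }v&(0,z_v)&K(K+\ell(v))\\
\text{edge }e\text{ with literal }b_k=\sigma&(K\sigma e_k,z_e)&H+1-K^2\\
\text{edge }e\text{ with literal }\xi_i=\sigma&(0,z_e)&H+1-K\sigma\xi_i
\end{array}
\]
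Only the offsets in the last row depend on $\xi$. We note that
\begin{equation}\label{eq:sizes}
\begin{gathered}
o_v\le2K^2,\qquad H_k+1\le2K^2,\qquad \delta_*\le H-K^2,\\
o_e\ge H+1-K^2>2K^2+1 .
\end{gathered}
\end{equation}
For an edge with the literal $b_k=\sigma$,
\begin{equation}\label{eq:edge}
V_e=H+1+\|z-z_e\|^2+\|b\|^2-2K\sigma b_k .
\end{equation}

\begin{lemma}\label{lem:land}
This landscape has the following properties.
\begin{enumerate}
\item[(a)] If $\Phi(\xi)$ is true, then $E^0(\lambda_\alpha,\lambda_\beta)\le H$ and $\Gamma^0\le H$.
\item[(b)] If $\Phi(\xi)$ is false, then $E^0(\lambda_\alpha,\lambda_\beta)\ge H+1$.
\item[(c)] If $v$ is a terminal and $j\ne v$, then $\max(V_v,V_j)\ge\delta_*+1$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We follow a walk from $\alpha$ to $\beta$ in $G$. At $z=z_v$ and $b\in[-1,1]^r$, we have $V\le r+o_v\le H_k$ whenever $\ell(v)\le k$. Hence, each legal flip costs at most $H$. So do the moves between $b=0$ and $\{\pm1\}^r$ at the terminals.

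To cross an edge $e$ from $u$ to $v$, keep $b\in\{\pm1\}^r$ and move $z$ along $[z_u,z_v]$. This segment has length $2\sqrt2M$ and midpoint $z_e$. Within distance $1$ of $z_e$, the truth of the literal gives $V_e\le H+2+r-K=H$. Elsewhere, the component of the nearer vertex gives
\[
V\le r+(\sqrt2M-1)^2+2K^2\le H .
\]
This proves the first claim.

For the second claim, it suffices to show that $E^0(\lambda_j,\lambda_\alpha)\le H+o_j$ for every $j$, because routes can be concatenated and $\delta_*\le H$. The terminals have been treated. For any other vertex $v$, keep $b=0$ and move $z$ straight to $z_\alpha$. While $\|z-z_v\|^2\le H$, we have $V_v\le H+o_v$. Afterwards,
\[
V_\alpha\le\bigl(2\sqrt{H+1}-\sqrt H\bigr)^2\le H+4\le H+o_v .
\]
For an edge $e$, first move $b$ to $0$, at a cost of at most $\delta_*+K^2+o_e$. Then move $z$ to an end $u$ of $e$, at a cost of at most $H+1+o_u$, and continue from $u$. By Eq.~\eqref{eq:sizes}, all these costs are at most $H+o_e$.

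(b) Let $B_j=\{V_j<H+1\}$. The set $B_v$ of a vertex lies in $\{\|z-z_v\|<\sqrt2M\}$, so the vertex sets are disjoint. The set $B_e$ of an edge lies in $\{\|z-z_e\|<K\}$. The point $z_e$ is at distance at least $\sqrt2M$ from all other midpoints, and at distance $\sqrt6M$ from the vertices that are not ends of $e$. Hence, $B_e$ can meet only the sets of the ends of $e$ and of the edges parallel to $e$.

Associate with $b$ the assignment $\sign b$, where $\sign0=1$. On $B_e$, the literal of $e$ is true. For a literal in $b$, this follows from Eq.~\eqref{eq:edge}. For a false literal in $\xi$, the set $B_e$ is empty.

Assume that a route of cost less than $H+1$ joins the terminals. Each of its segments in direction $b_k$ lies in $\{V<H_k+1\}$. Every edge, and every vertex of level greater than $k$, has offset at least $H_k+1$. The segment is connected, so it lies in a single $B_v$ with $\ell(v)\le k$. Its effect on $\sign b$ is therefore a legal flip at $v$, or nothing.

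Between these segments, $b$ is constant. Each such piece of the route is connected and is covered by the open sets $B_j$. Hence, its initial and final vertex sets are linked by a chain of intersecting sets, all of which meet the piece. This chain gives a walk in $G$ along edges with true literals. By Lemma~\ref{lem:graph}, $\Phi(\xi)$ is true.

(c) If $j$ is a vertex, then $B_v$ and $B_j$ are disjoint. If $j$ is an edge, then $V_j\ge o_j\ge\delta_*+1$ by Eq.~\eqref{eq:sizes}.
\end{proof}

The limiting operator of the standard DM with a density normalization exponent $a<1$ is $f\mapsto q^{-\gamma}\nabla\cdot(q^\gamma\nabla f)$, where $\gamma=2-2a$~\cite{CL,NLCK}. Its spectral gap is the inverse of the Poincar\'e constant of the density proportional to $q^\gamma$. Normalized spectral clustering corresponds to $\gamma=2$.

\begin{theorem}\label{thm:gap}
Fix $c\ge1$ and a rational $\gamma>0$. Consider mixtures $q$ of $n$ Gaussians in $\R^m$ with equal weights, means in the unit ball and a common diagonal covariance $0\prec\Sigma\preceq I$. Each of the following is PSPACE-hard to approximate within a factor of $2^{(m+n)^c}$:
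\begin{enumerate}
\item[(a)] the relaxation time of the MGC walk, given $q$ and $\ve$;
\item[(b)] the Poincar\'e constant $C_P(q)$;
\item[(c)] the spectral gap of $f\mapsto q^{-\gamma}\nabla\cdot(q^\gamma\nabla f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a formula $\Phi$ without free variables, and its landscape with $M=4K^2$. We first remove the offsets. Put $\eta=1/(20M)$ and add two coordinates $u=(u_1,u_2)$ of delay $H-\eta^2$. Choose rationals $\kappa_j\ge0$ with $o_j-\eta^2\le\kappa_j^2\le o_j$. Then $\kappa_\alpha=\kappa_\beta=0$, and $1\le\kappa_j\le2M$ for all other $j$.

The new landscape has the centers $(\lambda_j,\kappa_j,0)$. For each $j\ne\beta$, it also has centers with spacing at most $\eta$ along the broken line
\[
(\lambda_j,\kappa_j,0)\ \to\ (\lambda_j,\kappa_j,3M)\ \to\ (\lambda_\alpha,0,3M).
\]
All its offsets are zero, and it has polynomially many centers. Let $V'$ be its potential.

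Assume that $\Phi$ is true. Along the broken lines, $V'\le\eta^2$. Hence, every center other than that of $\beta$ is joined to $\alpha$ at cost at most $H$. On the slice $u=0$ we have $V'\le V$, so Lemma~\ref{lem:land}(a) joins $\beta$ as well. Thus, the new landscape has $\Gamma^0\le H$.

Assume that $\Phi$ is false, and suppose that a route of cost less than $H+\eta^2$ leads from $\beta$ to $\alpha$. Stop it when $\|u\|$ first reaches $2\eta$, or at its end if this never happens. Until then, the squared distance to a center with first coordinates $(\lambda_j,\kappa_j)$ is at least
\[
V_j-\eta^2-8\eta M\ge V_j-\tfrac12 .
\]
The squared distance to a center with $u_2=3M$ exceeds $H+1$. Hence, the projection of the stopped route to the old coordinates costs less than $H+1$ in the old landscape.

If the route was stopped at $\|u\|=2\eta$, it was moving in $u$, so it was within $\sqrt2\eta$ of a center. This center has $0<\|u\|<1$, so it lies on the first leg of the broken line of $\alpha$. In both cases, the projection ends within distance $1$ of $\lambda_\alpha$. It can be continued to $\lambda_\alpha$ at cost at most $\delta_*+1\le H$, which contradicts Lemma~\ref{lem:land}(b). Thus, the new landscape has $\Gamma^0\ge H+\eta^2$.

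Realize the new landscape at scale $L$ with equal weights. By Theorem~\ref{thm:formula} and Eq.~\eqref{eq:scale}, both $\log\trel$ and $\log(C_P(\nu)/s)$ equal $\Lambda\Gamma^0+O(m\log R)$. Here $R$ is polynomial in $L$ and in the length of $\Phi$, while $m$, $n$ and $\eta$ do not depend on $L$. For a polynomially large $L$, the difference $\Lambda\eta^2$ between the two cases exceeds $2(m+n)^c$ plus the error terms. All the parameters have polynomial bit length. This proves (a). It also proves (b), because $\nu$ is itself a mixture of the stated kind when $s$ is small.

For (c), take $q$ with the means of $\nu$ and the covariance $\gamma S$. A sum of $n$ positive terms is within a factor $n$ of its largest term. Hence, $q^\gamma/\nu$ varies by a factor of at most $n^{\gamma+1}$. The two Poincar\'e constants therefore agree up to this factor, which is absorbed by increasing $L$.
\end{proof}

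\section{Diffusion representations beyond the first step}
\label{sec:main}

Theorem~\ref{thm:gap} leaves open the possibility that a good representation exists and is only hard to find. To exclude this, we fix the mixture and write the input $\xi$ in the query points. We denote by $\mathrm{TV}^{(t)}(x,x')\in[0,1]$ the total variation distance between $p^{(t)}(x,\cdot)$ and $p^{(t)}(x',\cdot)$.

\begin{theorem}\label{thm:main}
Let $\mathcal L$ be a language in PSPACE. In time polynomial in $N$, one can construct a GMM with equal weights and a common diagonal covariance $0\prec\Sigma\preceq I$, a bandwidth $\ve$, a time $t$ and a number $D\ge1$ with the following property. For $\xi\in\{\pm1\}^N$, padded with zeros, let
\[
x_\xi=\theta_1+S^{1/2}\xi,\qquad x'_\xi=\theta_2+S^{1/2}\xi .
\]
These points and all the means lie in the unit ball, and
\[
\begin{array}{lll}
\xi\in\mathcal L:&\mathrm{TV}^{(t)}(x_\xi,x'_\xi)\le2^{-N},& d^{(t)}(x_\xi,x'_\xi)\le2^{-N}D,\\[3pt]
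\xi\notin\mathcal L:&\mathrm{TV}^{(t)}(x_\xi,x'_\xi)\ge1-2^{-N},& d^{(t)}(x_\xi,x'_\xi)\ge D .
\end{array}
\]
\end{theorem}

In standardized coordinates, each query point is at distance $\sqrt N\le\sqrt m$ from a mean. It is thus no farther from that mean than a typical sample of the component.

\begin{proof}
Let $\Phi(\xi)$ be the formula~\eqref{eq:qbf} for $\mathcal L$. Take its landscape with $M=4K^2L$, and list $\alpha$ and $\beta$ as the first two components. The dimension $m_0$ of the landscape does not depend on $L$. Put $m=m_0+N+1$.

All the standardized centers below, and the number $\Lambda(H+1)$, are bounded by some $R\ge m+n$ that is polynomial in $N$ and $L$. We use this $R$ in Section~\ref{sec:formula}, with $\Delta=m_0\log R$. Choose a polynomially large $L$ such that $\Lambda$ exceeds a large constant multiple of $\Delta+N$. Let $t$ be an integer within a factor $2$ of $e^{\Lambda(H+1/2)}$.

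\emph{Step 1: the mixture.} The standardized coordinates are $(v,y)\in\R^{N+1}\times\R^{m_0}$. The coordinates of $y$ have the rates of a realization at scale $L$. Those of $v$ have a common rate $\rho_0$, which is chosen in Step~4. Component $j$ has weight $1/n$ and center $(v_j,L\lambda_j)$. For an edge with the literal $\xi_i=\sigma$, we take
\[
v_j=(\Lambda K\sigma e_i,\ \kappa_j),\qquad \kappa_j^2=2\Lambda(H+1)-\Lambda^2K^2+O(1).
\]
This is possible with a rational $\kappa_j$, by the choice of $M$. For all other components, we take $v_j=(0,\kappa_j)$ with $\kappa_j^2=2\Lambda o_j+O(1)$, and $v_\alpha=v_\beta=0$. With $v_\xi=(\xi,0)$, we get
\[
\tfrac12\|v_\xi-v_j\|^2=N/2+\Lambda o_j(\xi)+O(1).
\]
Hence, if $v$ is held at $v_\xi$, then $y$ follows the walk of a realization of the landscape of $\Phi(\xi)$. We call it the \emph{frozen walk}. In Steps~2 and~3, all the notation refers to this walk, started at $\mu_\alpha$ or at $\mu_\beta$.

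\emph{Step 2: the frozen walk for $\xi\in\mathcal L$.} Lemma~\ref{lem:land}(a) and Theorem~\ref{thm:formula} give $\trel\le e^{\Lambda H+C\Delta}$. Thus, $(t-2)/\trel\ge e^{\Lambda/3}$. For either starting point $y$, reversibility and Eq.~\eqref{eq:standard} give
\[
\|p(y,\cdot)/\nu\|_{L^2(\nu)}^2=p^{(2)}(y,y)/\nu(y)\le e^{R}\prod_i\rho_i^{-1/2}\le e^{R^2}.
\]
Since $P$ is positive semidefinite, the laws at times $t-1$ and $t$ are within
\[
e^{R^2}e^{-(t-2)/\trel}\le\exp(-e^{\Lambda/4})\le t^{-3m}
\]
of $\nu$ in $L^1$.

\emph{Step 3: the frozen walk for $\xi\notin\mathcal L$.} Apply Lemma~\ref{lem:test} with $y_0=\mu_\alpha$ and $E=E(\mu_\alpha,\mu_\beta)$. By Lemma~\ref{lem:land}(b), $E\ge\Lambda(H+1)-C\Delta$. By Eq.~\eqref{eq:upper}, the resulting function satisfies
\begin{equation}\label{eq:energy}
t\,\cE(f)\le e^{-\Lambda/2+C\Delta}.
\end{equation}
On the balls of radius $L$ around $\mu_\alpha$ and $\mu_\beta$, we have $U\le\Lambda+C\Delta<E-\tau_*-1$. Hence, the first ball lies in $\Omega$ and the second is disjoint from it. Thus, $f=1$ on the first ball and $f=0$ on the second.

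Let $Y_k$ be the frozen walk from $\mu_\alpha$. Couple it with the walk $\tilde Y_k$ that always uses the label $\alpha$. The latter is Gaussian, with mean $\mu_\alpha$ and covariance $\diag(1-(1-\rho_i)^{2k})\preceq I$. By Lemma~\ref{lem:land}(c), $\max(U_\alpha,U_j)\ge B$ for all $j\ne\alpha$, where $B=\tau_*+\Lambda-C\Delta$. Therefore,
\[
1-w_\alpha\le n\min\{1,e^{U_\alpha-B}\}\le n\,e^{(1-1/B)(U_\alpha-B)} .
\]
Since $c_\alpha=O(\log n)$, Gaussian integration gives
\[
\Ex\bigl[1-w_\alpha(\tilde Y_k)\bigr]\le n\,e^{c_\alpha+1-B}B^{m_0/2}\le e^{-\tau_*-\Lambda+C\Delta}.
\]
Thus, the two walks agree up to time $t_1=\lceil e^{\tau_*}\rceil\le t$, except with probability $e^{-\Lambda+C\Delta}$.

At time $t_1$, the covariance of $\tilde Y$ lies between $I/2$ and $I$. Hence, its density is at most $2^{m_0/2}g_\alpha\le e^{C\Delta}\nu$. Moreover, $\tilde Y_{t_1}$ lies in the ball where $f=1$, except with probability $2^{m_0/2}e^{-\Lambda/2}$. A stationary walk $(W_k)$ satisfies
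\[
\Ex\bigl(f(W_k)-f(W_0)\bigr)^2=2\langle f,(I-P^k)f\rangle_\nu\le2k\,\cE(f).
\]
For the walk started from the law of $\tilde Y_{t_1}$, this bound holds with an additional factor $e^{C\Delta}$. Equation~\eqref{eq:energy} and Chebyshev's inequality now give $f(Y_t)>1/2$, except with probability $e^{-\Lambda/4}$. By the same argument, the walk from $\mu_\beta$ has $f(Y_t)<1/2$, except with probability $e^{-\Lambda/4}$.

\emph{Step 4: releasing the frozen coordinates.} We compare the true walk with a product process. In it, $y$ follows the frozen walk, and $v$ is an independent centered Gaussian random walk from $v_\xi$ with step covariance $(2\rho_0-\rho_0^2)I$.

At a point $(v,y)$, the logarithms of the label probabilities of the two processes differ by at most $2R\|v-v_\xi\|$. Given the label $j$, their steps differ only by a shift of length $\rho_0\|v-v_j\|$, against a standard deviation of at least $\sqrt{\rho_0}$. Hence, the total variation distance between the two steps is at most
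\[
2R\|v-v_\xi\|+\sqrt{\rho_0}\,\|v-v_j\| .
\]
In the product process, $\Ex\|v-v_\xi\|\le\sqrt{2t\rho_0(N+1)}$ up to time $t$. Summing over the steps, the laws of the two paths are within $CR^2t^2\sqrt{\rho_0}$ in total variation. Choose $\rho_0$, of polynomial bit length, so that this is at most $t^{-3m}$. Both query points have the same $v$. Steps~2 and~3 therefore give the two claims on $\mathrm{TV}^{(t)}$.

\emph{Step 5: the diffusion distance.} Return to the original coordinates, at first with $s=1$. By Eq.~\eqref{eq:crude}, $\|p(x,\cdot)\|_{L^2}\le1$ for all $x$. For $\xi\in\mathcal L$, Minkowski's inequality gives
\[
d^{(t)}\le2\,\mathrm{TV}^{(t-1)}\le6t^{-3m}\le2^{-N}t^{-2m}.
\]

Let $\xi\notin\mathcal L$. The means of the frozen walk have norm at most $Re^{\tau_*/2}\le t$, and the steps of the Gaussian random walk have variance at most $2$ in each coordinate. By Eq.~\eqref{eq:crude} and Markov's inequality, the product process from $x_\xi$ lies at time $t$ in a fixed cube of side $t^3$, with probability at least $0.9$. Let $A$ be the part of this cube on which $f>1/2$. By Steps~3 and~4, the probabilities of $A$ under the two true walks differ by at least $1/2$. The Cauchy--Schwarz inequality gives
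\[
d^{(t)}\ge\tfrac12t^{-3m/2}\ge t^{-2m}.
\]

Finally, shrink $s$ as in Section~\ref{sec:standard}, until the means and the query points lie in the unit ball, $\Sigma\preceq I$, and $D\triangleq s^{-m/4}t^{-2m}\ge1$.
\end{proof}

\subsection{The computational complexity of the diffusion distance}

The matching upper bound is an instance of Savitch's recursive squaring~\cite{Sav}.

\begin{lemma}\label{lem:space}
For every GMM, $d^{(t)}(x,x')$ can be computed within $2^{-b}$ in space polynomial in $b$ and in the input length.
\end{lemma}

\begin{proof}
Call a number \emph{tame} if it is at most $2^{\mathrm{poly}}$, where the polynomial is in $b$ and the input length. By Eq.~\eqref{eq:crude}, $p^{(t)}$ has a tame upper bound. Since $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, it suffices to approximate $p^{(t)}(x,\cdot)$ from below in $L^1$, with a prescribed inverse tame error.

By Eq.~\eqref{eq:crude} and a union bound, the walk stays in a cube of tame side for $t$ steps, up to such an error. Kill it outside this cube. On the cube, the gradients of $\log g_j$ are tame, so $p$ has a tame Lipschitz constant. It can also be evaluated to polynomially many bits in polynomial time. Replace $p$ by a slightly smaller nonnegative kernel that is constant on the cells of a grid of inverse tame mesh. The $L^1$ error after $t$ steps is at most $t$ times the error of one step.

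It remains to compute the entries of the $t$th power of a substochastic matrix of tame order. Recursive squaring has depth $O(\log t)$. At each level, it stores a bounded number of indices and partial sums. It amplifies the rounding errors by a tame factor.
\end{proof}

\begin{corollary}\label{cor:main}
For the mixtures of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] Computing a coarse estimate of $d^{(t)}$ is PSPACE-complete. That is, it is PSPACE-hard and can be done in polynomial space.
\item[(b)] Assume that every such $(q,\ve,t)$ has a map $f_q$, computed by a Boolean circuit of polynomial size, such that $\|f_q(x_\xi)-f_q(x'_\xi)\|$ is a coarse estimate of $d^{(t)}(x_\xi,x'_\xi)$ for all $\xi$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $N\ge3$. By Eq.~\eqref{eq:coarse} and $D\ge1$, a coarse estimate is less than $D/2$ if $\xi\in\mathcal L$, and at least $D/2$ otherwise. Together with Lemma~\ref{lem:space}, this proves (a). Since $q$, $\ve$, $t$ and $D$ depend only on $N$, two copies of the circuit and one comparison decide $\mathcal L$ on all the words of length $N$. This proves (b).
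\end{proof}

Part (b) puts no limit on the time that is spent in finding $f_q$. Its conclusion would collapse the polynomial hierarchy~\cite{AB}.

In these results, $t$ and $1/\ve$ are exponentially large. The closed form for $d^{(1)}$ in~\cite{SBWA} also holds for unequal covariances. In that generality, the difficulty begins at the second step, and no large numbers are needed. The proof of the following theorem appears in~\ref{apx:two}.

\begin{theorem}\label{thm:two}
Computing a coarse estimate of $d^{(2)}$ is NP-hard. This holds for equally weighted mixtures of point masses and one Gaussian, with the means and the query points in the unit ball, and with all numerators and denominators bounded by a polynomial in $m$.
\end{theorem}

\section{Examples}
\label{sec:examples}

\subsection{Example I: One variance}
Let the weights be equal, and let $l$ be the length of the longest edge in a minimum spanning tree of the centers $\mu_j$. The sublevel sets of $U$ are unions of equal balls, which become connected at radius $l/2$. Hence,
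\[
\min_i\tau_i+l^2/8\le\Gamma\le\tau_*+l^2/8 .
\]
For a spherical covariance, the two bounds coincide. In general, they differ by the logarithm of the condition number of $S$. Thus, single linkage determines $\trel$ up to this condition number times $e^{C\Delta}$. This explains why Theorem~\ref{thm:gap} uses ill-conditioned covariances.

\subsection{Example II: Two variances}
Let all the quantifiers in Eq.~\eqref{eq:qbf} be existential. Then variables are flipped only at the terminals, so we may give the same delay $\delta_*$ to all the coordinates of $b$. The proof of Lemma~\ref{lem:land}(a) is unchanged. Part (b) remains true, because the costs can only increase. Hence, with weights written in binary, approximating $\trel$ or the Poincar\'e constant within $2^{(m+n)^c}$ is already NP-hard when $\Sigma$ has two distinct eigenvalues.

\section{Conclusions}
A GMM is a short description of a dataset, and it gives direct access to the first step of the MGC diffusion. We showed that the later steps can carry out any polynomial space computation, even for equally weighted translates of one Gaussian. Unless complexity classes collapse, there is no efficient formula for the diffusion distance at general times, and no representation whose size is polynomial in the description of the mixture, the bandwidth and the time. Positive results must restrict the input, for example by bounding the condition number.

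\subsection{Future work}
Our construction uses one variance for each quantifier. It would be interesting to determine the exact complexity as a function of the number of distinct variances. Theorem~\ref{thm:two} uses two different covariances, and we do not know whether it has an analogue for a common covariance at polynomially bounded times.

\appendix
\section{Proof of Theorem~\ref{thm:formula}}
\label{apx:formula}

We work in standardized coordinates. There,
\begin{equation}\label{eq:sandwich}
(2\pi)^{-m/2}e^{-U}\le\nu\le n(2\pi)^{-m/2}e^{-U}.
\end{equation}
The set $\{U\le4R^2\}$ lies in the ball of radius $4R$, and each $U_j$ is $6R$-Lipschitz on the ball of radius $5R$. Put $h=1/(12R^2)$. Then each $U_j$ varies by at most $1$ on any cube of side $2h$ that meets $\{U\le4R^2\}$. For $b\le4R^2$, we also have
\begin{equation}\label{eq:tail}
\nu(U\ge b)\le n\,e^{-(1-R^{-2})b}\int e^{-U/R^2}dy\le e^{-b+C\Delta}.
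\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For each finite sequence of directions, the signed lengths that give a route of cost less than $E$ form an open set. Hence, $\Omega$ is $\sigma$-compact, and in particular measurable. Let $f(y)$ be the average of $\mathbf 1_\Omega$ over the cube $y+[-h,h]^m$. Then $0\le f\le1$ and $|\partial_if|\le1/(2h)$.

Assume that $U(y)<E-\tau_i-1$. Every segment in direction $i$ inside this cube costs less than $E$, so $\mathbf 1_\Omega$ is constant along it. Hence, $\partial_if=0$ almost everywhere on $\{U<E-\tau_i-1\}$. By Eq.~\eqref{eq:tail},
\[
\cD(f)\le(2h)^{-2}\sum_ie^{-\tau_i}\,\nu(U\ge E-\tau_i-1)\le e^{-E+C\Delta}.
\]
If $U(y)<E-\tau_*-1$, then $\mathbf 1_\Omega$ is constant on the whole cube, and $f(y)=\mathbf 1_\Omega(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The middle inequality follows from Eq.~\eqref{eq:upper}.

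\emph{Lower bound.} For a coordinate with $\tau_i=\tau_*$, the function $f=y_i$ has $\Var_\nu f\ge1$ and $\cD(f)=e^{-\tau_*}$. This suffices if $\Gamma\le\tau_*+3$. Otherwise, let $j,k$ attain the maximum in Eq.~\eqref{eq:gamma}. Apply Lemma~\ref{lem:test} with $y_0=\mu_j$ and $E=E(\mu_j,\mu_k)$. On the cubes of side $2h$ around $\mu_j$ and $\mu_k$, we have
\[
U\le\max(c_j,c_k)+1<E-\tau_*-1 .
\]
Since $\mu_j\in\Omega$ and $\mu_k\notin\Omega$, we get $f=1$ on the first cube and $f=0$ on the second. By Eq.~\eqref{eq:sandwich}, $\Var_\nu f\ge e^{-\max(c_j,c_k)-C\Delta}$. Hence, $\Var_\nu f/\cD(f)\ge e^{\Gamma-C\Delta}$.

\emph{Upper bound.} Let $f\in L^2(\nu)$ and $f_j=\int fg_j$. Tile $\R^m$ by half-open cubes of side $h$, and let $f_Q$ be the Lebesgue average of $f$ over a cube $Q$. Fix $j,k$ and a route from $\mu_j$ to $\mu_k$ of cost at most $E=E(\mu_j,\mu_k)+1$. The route passes through a chain of cubes, in which consecutive cubes share a face. After its loops are erased, the chain has at most $e^{C\Delta}$ cubes, because they all meet the ball of radius $4R$.

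Let $Q,Q'$ be consecutive cubes, and assume that the route crosses their common face in direction $i$. Choose $l$ with $U_l=U$ at the crossing point. Then $U_l\le E-\tau_i+1$ on $Q\cup Q'$. The function $\Pi_{l,i}f$ does not depend on $y_i$, so it has the same average over $Q$ and over $Q'$. By Eq.~\eqref{eq:lower},
\begin{align*}
(f_Q-f_{Q'})^2&\le2h^{-m}\int_{Q\cup Q'}(f-\Pi_{l,i}f)^2\,dy\\
&\le e^{E-\tau_i+C\Delta}\,a_l\int(f-\Pi_{l,i}f)^2g_l\ \le\ e^{E+C\Delta}\,\cE(f).
\end{align*}
For the cube $Q$ that contains $\mu_j$, Eq.~\eqref{eq:lower} also gives
\[
(f_Q-f_j)^2\le e^{C\Delta}\Var_{g_j}f\le e^{c_j+\tau_*+C\Delta}\,\cE(f),
\]
and similarly for $\mu_k$. We sum along the chain and use $a_ja_k\le e^{-\max(c_j,c_k)}$. This gives $a_ja_k(f_j-f_k)^2\le e^{\Gamma+C\Delta}\cE(f)$. Therefore,
\[
\Var_\nu f=\sum_ja_j\Var_{g_j}f+\sum_{j<k}a_ja_k(f_j-f_k)^2\le e^{\Gamma+C\Delta}\,\cE(f). \qedhere
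\]
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
\label{apx:two}

The reduction encodes 3-SAT as the maximization of a norm over a polytope, a classical hard problem~\cite{BGKL}. A reflection symmetry then isolates this maximum in $d^{(2)}$. The notation is local to this appendix.

\begin{proof}
Take a formula with $k$ variables, where $k$ is large. Assume that its clauses are distinct and that each has three distinct variables. Write a clause as a vector $c\in\{0,\pm1\}^k$. An assignment $\sigma$ satisfies it exactly when $\langle c,\sigma\rangle\ge-1$. Put $L=k^3$ and $R=\sqrt kL$. Let $\Theta\subset\R^k$ consist of $0$, the points $\pm2Le_i$, and the points $-\frac{2L}3c$. Let $r(y)$ be the distance from $y$ to $\Theta$, and put
\[
\psi(y)=\|y\|^2-r(y)^2=\max_{i,c}\Bigl\{0,\ 4L(|y_i|-L),\ \tfrac{4L}3\bigl(-\langle c,y\rangle-L\bigr)\Bigr\}.
\]
A satisfying assignment $\sigma$ has $r(L\sigma)=R$. If there is none, then
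\begin{equation}\label{eq:unsat}
\max\{\psi(y),\,R^2-\|y\|^2\}\ge L^2/(3k)\qquad\text{for all }y .
\end{equation}
Indeed, let $\eta=1/(3k)$ and assume that $\psi(y)\le\eta L^2$. Then all the $|y_i|$ and all the $-\langle c,y\rangle$ are at most $(1+\eta)L$. For a clause that $\sign y$ violates, $-\langle c,y\rangle$ is the sum of three of the $|y_i|$. Hence, $\|y\|^2\le(k-2)(1+\eta)^2L^2\le R^2-L^2$.

We work at first with $s=1$, in the coordinates $\omega=(y,u)\in\R^k\times\R$. The mixture has point masses at $\Theta\times\{0\}$. It has one more component, labeled $0$, with mean $(L^3\mathbf 1,0)$ and $S_0=\diag(L^4I_k,2)$. The weights are equal. The query points are $x_\pm=(0,\pm1)$. By Eq.~\eqref{eq:step}, $p_0(\omega,\cdot)$ has mean $(y-L^{-4}y+L^{-1}\mathbf 1,\ u/2)$ and covariance $\diag((2-L^{-4})I_k,\ 3/2)$. For $\|y\|\le2R$,
\begin{equation}\label{eq:w0}
\log w_0(\omega)=\min\bigl\{0,\ \tfrac12(r(y)^2-R^2)+\tfrac14u^2\bigr\}+O(k\log k).
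\end{equation}
In particular, $\log w_0(x_\pm)=-R^2/2+O(k\log k)$.

All the $w_j$ are even in $u$, and a step whose label is a point mass forgets its starting point. Hence, all the label pairs other than $(0,0)$ cancel in $F=p^{(2)}(x_+,\cdot)-p^{(2)}(x_-,\cdot)$. With $\bar\omega=(y,-u)$, we get
\begin{equation}\label{eq:F}
F(\omega')=w_0(x_+)\int_{u>0}\bigl[p_0(x_+,\omega)-p_0(x_-,\omega)\bigr]w_0(\omega)\bigl[p_0(\omega,\omega')-p_0(\bar\omega,\omega')\bigr]\,d\omega .
\end{equation}

\emph{The satisfiable case.} In the two brackets, the ratios of the second term to the first are $e^{-2u/3}$ and $e^{-2uu'/3}$. Thus, the integrand is nonnegative for $u'>0$. Restrict $\omega$ and $\omega'$ to $(L\sigma+[0,1]^k)\times[1,2]$. There, the first bracket is at least $e^{-R^2/4-O(kL)}$, the second is at least $e^{-O(k)}$, and $w_0\ge e^{-O(kL)}$. Hence,
\[
\log d^{(2)}(x_+,x_-)\ge-\tfrac34R^2-O(k^4).
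\]

\emph{The unsatisfiable case.} Since $\|p_0(\omega,\cdot)\|_{L^2}\le1$, Eq.~\eqref{eq:F} gives
\[
d^{(2)}(x_+,x_-)\le2w_0(x_+)\int p_0(x_+,\omega)\,w_0(\omega)\,d\omega .
\]
The region $\|y\|>2R$ contributes at most $e^{-R^2/2+O(k)}$ to the integral. Elsewhere, by Eq.~\eqref{eq:w0}, the logarithm of the integrand is at most
\[
-\tfrac14\|y\|^2+\tfrac12\min\{0,r(y)^2-R^2\}+\tfrac14u^2-\tfrac13(u-\tfrac12)^2+O(k\log k).
\]
The first two terms sum to $-\frac14\bigl(R^2+\psi(y)+|r(y)^2-R^2|\bigr)$. By Eq.~\eqref{eq:unsat}, this is at most $-R^2/4-k^5/12$. The integral over $u$ converges, and the ball $\|y\|\le2R$ has volume $e^{O(k\log k)}$. Hence,
\[
\log d^{(2)}(x_+,x_-)\le-\tfrac34R^2-k^5/12+O(k^4).
\]

Now dilate by $1/(kL^3)$, so that $s=k^{-20}$ and the means and the query points lie in the unit ball. This changes $\log d^{(2)}$ by $O(k\log k)$. Append coordinates in which $q$ is concentrated at $0$ and the query points vanish. Each of them multiplies $d^{(2)}$ by $(4\pi s)^{-1/4}$. With $O(k^7)$ of them, we can add $\frac34R^2+k^5/24+O(\log k)$ to $\log d^{(2)}$. Then $d^{(2)}\ge e^{k^5/30}$ in the satisfiable case, and $d^{(2)}\le e^{-k^5/30}$ otherwise. A coarse estimate distinguishes between the two.
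\end{proof}

\end{document}
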